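# The neighborliness threshold of the standard imset polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Studený, Vomlel and Hemmecke proved that each standard imset over $n$ variables is a vertex of the convex hull of all standard imsets. We extend this theorem from one imset to $k$ imsets. Our main result is that, as $n\to\infty$, the proportion of $k$-element sets of standard imsets that are vertex sets of simplex faces equals $\exp(-\beta^2k(k-1)/2n)+o(1)$, uniformly in $k$. Here $\beta=2.550\ldots$ is an explicit constant, so the threshold has order $\sqrt n$. For $k\le n^{3/5}$ uniformly random imsets, the smallest face containing them is, with probability tending to one, a join of points and an asymptotically Poisson number of parallelograms.

An approximate form of the property survives much longer. For $k\le e^{cn}$, with a small absolute constant $c>0$, and with probability tending to one, every vertex of that face arises from one of the $k$ structures by changing $O(\log nk)$ parent sets. This order is exact when $k\ge n^2$. If $k\to\infty$ and $\log k=o(n)$, the face has dimension $k^{1+o(1)}$ with probability tending to one.

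*Keywords:* Learning Bayesian networks; standard imset; characteristic imset; neighborliness; Poisson approximation

## 1. Introduction

This paper concerns the geometry behind score-based learning of Bayesian network (BN) structures. A BN structure over a set $N$ of $n$ variables can be encoded by an integer vector, its *standard imset*, and score equivalent decomposable criteria are affine functions of this vector [15]. The structures that are optimal for such a criterion therefore form a face of the convex hull $\mathsf P$ of the set $\mathsf S$ of standard imsets. It is natural to ask which sets of structures form faces.

Studený, Vomlel and Hemmecke settled the question for one-element sets. Their main result [17, Theorem 4] says that $\mathsf S$ is the vertex set of $\mathsf P$ and that $\dim\mathsf P=2^n-n-1$. Studený and Vomlel [16] then showed that $\mathsf P$ has no other lattice points. Hemmecke, Lindner and Studený [5] explained both facts by transforming standard imsets into zero-one vectors, the *characteristic imsets*.

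Further progress has concerned particular families of faces and subpolytopes. Xi and Yoshida [18] found that fixing the order of the nodes gives a product of simplices. Linusson, Restadh and Solus [10] identified classes of edges of $\mathsf P$ that include the moves of the usual greedy algorithms, and Restadh [11] bounded the diameter of $\mathsf P$ linearly in $n$. Linusson and Restadh [9] studied the *rhombus criterion*, by which two vertices are non-adjacent if two other vertices have the same sum. They proved that it decides adjacency for almost all pairs of vertices of the chordal graph polytope. Coons, Hollering and Paul [2] recently investigated the faces defined by a bound on the number of parents. None of these results tells us whether a typical set of $k$ structures forms a face.

We answer this question asymptotically for simplex faces and every $k$. The quantity studied is the proportion $\varphi(n,k)$ of $k$-element subsets of $\mathsf S$ that are vertex sets of simplex faces. Similar face densities were considered by Kaibel [8] for random zero-one polytopes. In this notation the vertex theorem of [17] reads $\varphi(n,1)=1$. Our main result is that

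$$\varphi(n,k)=\exp\Big(-\frac{\beta^2k(k-1)}{2n}\Big)+o(1),\qquad \beta=2.550\ldots,$$

as $n\to\infty$, uniformly in $k$. Thus the vertex theorem extends to almost all $k$-element sets exactly when $k=o(\sqrt n)$. For $k\le n^{3/5}$ we also find the vertices and the dimension of the smallest face containing a typical set.

The second result describes that face far beyond the threshold. Even for exponentially many uniformly random structures, provided the exponent is small, the face typically contains only slight modifications of them. For $k\ge n^2$ in this range, the largest number of parent sets that have to be modified is of order $\log k$.

Both results rest on one observation. If a mixture of acyclic directed graphs has the same mean imset as a typical sample, it must use each large parent set of the sample with the correct frequency. Acyclicity then forces every graph in the mixture to follow a single sampled graph, except near the two ends of its node order.

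Sections 2 and 3 collect the concepts we need, and Sections 4 and 5 present the results. Open questions are listed in the Conclusions, and the longer proofs are in the appendices.

## 2. Basic concepts

We first fix notation and state the known facts on BN structures that will be used.

### 2.1. Bayesian network structures

Let $\mathsf{DAGS}(N)$ be the set of acyclic directed graphs over $N$, where $|N|=n$. For such a graph $G$ and $v\in N$, let $pa_G(v)$ be the set of parents of $v$, and let $D_G(v)$ consist of $v$ and all its descendants. If the parent set of $v$ is replaced by $B$, the resulting graph is acyclic if and only if $B\cap D_G(v)=\emptyset$. A *topological order* of $G$ is an order of $N$ in which parents precede their children.

An *immorality* is an induced subgraph $a\to c\leftarrow b$. Two graphs are *equivalent*, that is, define the same BN structure, if and only if they have the same adjacencies and immoralities (see [17, Section 2.1.1]). The equivalence class of $G$ is denoted by $[G]$.

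### 2.2. Standard and characteristic imsets

Write $\delta_A$ for the unit vector indexed by $A\subseteq N$. The *standard imset* of $G$ is

$$u_G=\delta_N-\delta_\emptyset+\sum_{v\in N}\big(\delta_{pa_G(v)}-\delta_{\{v\}\cup pa_G(v)}\big).$$

Two graphs have the same standard imset exactly when they are equivalent [15, Corollary 7.1]. We put $\mathsf S=\{u_G;\ G\in\mathsf{DAGS}(N)\}$ and $\mathsf P=\mathrm{conv}(\mathsf S)$.

The *characteristic imset* [5] has components $c_G(A)=1-\sum_{B\supseteq A}u_G(B)$ for $|A|\ge2$. Substitution gives

$$c_G=\sum_{v\in N}c_{v|pa_G(v)},\qquad\text{where}\quad c_{v|B}(A)=\begin{cases}1&\text{if } v\in A\subseteq B\cup\{v\},\\ 0&\text{otherwise.}\end{cases}\tag{1}$$

By acyclicity, $c_G$ is a zero-one vector. The map $u_G\mapsto c_G$ extends to an affine isomorphism of $\mathsf P$ onto its image [5]. In proofs we identify $\mathsf P$ with this image.

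### 2.3. Counting graphs and structures

Put $a_n=|\mathsf{DAGS}(N)|$ and $s_n=|\mathsf S|$. Let $\rho=1.488\ldots$ be the smallest positive zero of

$$\Phi(x)=\sum_{j\ge0}\frac{(-x)^j}{j!\,2^{\binom j2}}.$$

Robinson [12] and Stanley [14] showed that $\sum_j a_jx^j/(j!\,2^{\binom j2})=1/\Phi(x)$ for $|x|<\rho$, and that

$$a_n=\theta_n\,n!\,2^{\binom n2}\rho^{-n},\quad\text{where }\theta_n\text{ has a finite positive limit.}\tag{2}$$

Schmid and Sly [13, Theorem 1.3] proved that

$$s_n/a_n\ \text{ has a positive limit.}\tag{3}$$

In particular, $\kappa=\sup_n a_n/s_n$ is finite.

Let $g_j$ count the acyclic directed graphs on $j$ labeled nodes with exactly one source (a node without parents). The usual inclusion–exclusion over sets of sources (cf. [3]) gives

$$g_j=\sum_{i=1}^j(-1)^{i-1}\,i\binom ji2^{i(j-i)}a_{j-i}.$$

Hence $\sum_j g_jx^j/(j!\,2^{\binom j2})=x\,\Phi(x/2)/\Phi(x)$. The constant in our main result is

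$$\beta=\sum_{j\ge1}\beta_j=\frac{\rho\,\Phi(\rho/4)}{\Phi(\rho/2)}=2.550\ldots,\qquad\text{where}\quad\beta_j=\frac{g_j\,\rho^j\,2^{1-j}}{j!\,2^{\binom j2}}.\tag{4}$$

## 3. Some geometric concepts

We use the terminology of [19]. A *simplex face* is a face whose vertices are affinely independent. The face *generated* by a set of vertices is the smallest face containing them. The convex hull of polytopes $\mathsf Q_1,\dots,\mathsf Q_m$ is called their *join* if its dimension is $\sum_i(\dim\mathsf Q_i+1)-1$.

We shall find generated faces by means of the following standard fact.

**Lemma 1.** *Let $\mathsf F$ be the face of a polytope generated by vertices $x_1,\dots,x_k$, and let $\bar x$ be their average. A vertex $y$ belongs to $\mathsf F$ if and only if it has positive weight in some expression of $\bar x$ as a convex combination of vertices.*

**Proof.** A face containing a convex combination contains all its terms of positive weight. This proves sufficiency. It also shows that $\bar x$ lies in no proper face of $\mathsf F$, so $\bar x$ is in the relative interior of $\mathsf F$. For $y\in\mathsf F$ we can therefore write $\bar x=\varepsilon y+(1-\varepsilon)y'$ with $y'\in\mathsf F$ and $0<\varepsilon<1$. □

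## 4. Main result

Let $u_1,\dots,u_k$ be independent and uniformly distributed on $\mathsf S$, and let $\mathsf F$ be the face of $\mathsf P$ that they generate. Recall that $\varphi(n,k)$ is the proportion of $k$-element subsets of $\mathsf S$ that are vertex sets of simplex faces. Put

$$\lambda=\frac{\beta^2\,k(k-1)}{2n},\qquad \eta=\frac{k^3\ln^4n}{n^2}.$$

All asymptotic statements refer to $n\to\infty$, and $k$ may depend on $n$.

**Theorem 2.**

(a) *Uniformly for $1\le k\le|\mathsf S|$, one has $\varphi(n,k)=e^{-\lambda}+o(1)$.*

(b) *If $2\le k=o(\sqrt n)$, then $1-\varphi(n,k)=(1+o(1))\lambda$.*

(c) *Let $2\le k\le n^{3/5}$. There is a random non-negative integer $X$ such that, with probability $1-O(\eta)$, the face $\mathsf F$ is the join of $X$ parallelograms and $k-2X$ points. It then has $k+2X$ vertices and dimension $k-1+X$. The mean of $X$ is $(1+o(1))\lambda$, and the total variation distance between the law of $X$ and the Poisson law with the same mean is $O(\eta)$.*

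The proof is in Appendix C, after preparations in Appendices A and B. The next example shows where the parallelograms come from.

**Example 1.** Let $G$ have the arrows $a\to b$ and $a\to c$, and let $H$ have only the arrow $b\to c$. Exchange the parent sets of $c$ between the two graphs. This gives $G'$ with arrows $a\to b\to c$, and $H'$ with the single arrow $a\to c$. The four graphs are pairwise non-equivalent, and (1) yields $c_G+c_H=c_{G'}+c_{H'}$. By Lemma 1, $u_G$ and $u_H$ do not form an edge. Thus, for $n\ge3$, the vertex theorem cannot be extended to *all* sets even when $k=2$.

This is an instance of the rhombus criterion, and an analogous exchange for chordal graphs appears in [9, Lemma 3.15]. The proof of Theorem 2(c) shows that, in its range, exchanges at a single node are typically the only obstruction.

The theorem has the following consequence for mixtures and rankings of structures.

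**Corollary 3.** *Let $k=o(\sqrt n)$. All but a proportion $O(k^2/n)$ of the $k$-element sets $K\subseteq\mathsf S$ have these two properties:*

(a) *every probability distribution on $K$ is the only distribution on $\mathsf S$ with its mean;*

(b) *for every ordering $x_1,\dots,x_k$ of $K$, some linear function $Q$ satisfies $Q(x_1)>\dots>Q(x_k)>Q(y)$ for all $y\in\mathsf S\setminus K$.*

**Proof.** By Theorem 2(b), or [17] if $k=1$, we may assume that $K$ is the vertex set of a simplex face. A distribution whose mean lies in this face is supported on $K$, and affine independence determines its weights. For (b), take a linear function maximized exactly on the face. Add a small positive multiple of a linear function that orders $K$ as required, which exists by affine independence. □

## 5. Faces beyond the threshold

Above the threshold, $\mathsf F$ is typically not a simplex, and we ask how far its vertices can be from the sample. For $u,u'\in\mathsf S$, let $d(u,u')$ be the least number of nodes $v$ with $pa_G(v)\ne pa_H(v)$, taken over all graphs with $u_G=u$ and $u_H=u'$. Define

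$$R=\max_{u\in\mathsf S\cap\mathsf F}\ \min_{1\le t\le k}d(u,u_t).$$

Thus $R=0$ means that $\mathsf F$ has no vertices besides $u_1,\dots,u_k$.

**Theorem 4.** *Let $2\le k\le e^{n/200000}$.*

(a) *With probability $1-O((nk)^{-3})$, the imsets $u_1,\dots,u_k$ are affinely independent and $R\le40\lceil50\ln(nk)\rceil$.*

(b) *If $k\ge n^2$, then $R\ge\lfloor\frac18\log_2k\rfloor$ with probability $1-o(1)$.*

(c) *If $k\to\infty$ and $\ln k=o(n)$, then $k-1\le\dim\mathsf F\le k^{1+o(1)}$ with probability $1-o(1)$.*

The proof is in Appendix D. The numerical constants have not been optimized.

## 6. Conclusions

The vertex theorem of [17] extends to almost all sets of $o(\sqrt n)$ standard imsets, and a Poisson law governs its failure at the scale $\sqrt n$. Up to a small exponential sample size, the additional vertices of the generated face typically differ from the sample in only $O(\log nk)$ parent sets.

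These are asymptotic results for the uniform distribution on BN structures, under which graphs are dense. The following questions remain open.

1. What is the threshold when the number of parents is bounded, as in [2]?
2. What is the exact order of $\dim\mathsf F$ when $k$ is a large power of $n$?
3. How many random standard imsets are needed to generate the whole of $\mathsf P$?

## Appendix A. Properties of a typical sample

Throughout the appendices, $2\le k\le e^{n/200000}$ and

$$r=\lceil50\ln(nk)\rceil,\qquad L=20r.$$

We take $n$ large enough that $L\le n/150$.

Independently for each $t$, choose $G_t$ uniformly among the graphs with standard imset $u_t$, and then choose a topological order of $G_t$ uniformly. The law of this ordered graph is invariant under permutations of $N$. In particular, the $k$ orders are independent and uniform.

Let $p_t(v)\in\{1,\dots,n\}$ be the position of $v$ in the $t$-th order. Write $B_t(v)=pa_{G_t}(v)$ and $D_t(v)=D_{G_t}(v)$, and put

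$$Z_t=\{v;\ p_t(v)\le L\},\qquad T_t=\{v;\ p_t(v)>n-L\},\qquad W_t=\{v;\ p_t(v)\le2L\}\cup T_t.$$

A pair $(t,v)$ is *marked* if $v\notin Z_t$.

We compare our model with two simpler ones. In the *uniform model*, each $G_t$ is uniform on $\mathsf{DAGS}(N)$ and its topological order is chosen as before. In the *coin model*, the order is uniform and each forward arrow is present independently with probability $1/2$. An event is *decreasing* if, for fixed orders, it is preserved by deleting arrows.

**Lemma 5.**

(a) *The probability of an event depending on at most two of the ordered graphs is at most $\kappa^2$ times its probability in the uniform model.*

(b) *If the event is also decreasing, its probability is at most $\kappa^2$ times its probability in the coin model.*

(c) *Let $G$ be uniform on $\mathsf{DAGS}(N)$. Given the parent sets of all nodes other than $w$, the set $pa_G(w)$ is a uniform subset of $N\setminus D_G(w)$.*

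**Proof.** A graph $G$ is sampled with probability $1/(s_n|[G]|)\le\kappa/a_n$, which gives (a).

In the uniform model, the conditional law of $G$ given its order has density proportional to $1/\ell(G)$ with respect to the coin model, where $\ell(G)$ is the number of topological orders. Adding forward arrows cannot decrease this density, and the same holds for a product of two such densities. Harris's inequality [4] says that an increasing and a decreasing function of independent bits have non-positive covariance. So a decreasing event is no more likely in the uniform model than in the coin model, and (b) follows from (a).

For (c), the other parent sets determine $D_G(w)$, and the admissible parent sets of $w$ are exactly the subsets of its complement. □

**Lemma 6.** *With probability $1-O((nk)^{-3})$, the following conditions hold for all indices $s,t$.*

- **(C1)** *If $(t,v)$ is marked and $(s,w)\ne(t,v)$ is any pair, then $B_t(v)\setminus\{w\}\not\subseteq B_s(w)$.*
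- **(C2)** *For distinct $v,w\notin Z_t$, one has $|B_t(v)\cap Z_t|\ge9r$ and $|(B_t(v)\cup B_t(w))\cap Z_t|\ge14r$. If $s\ne t$, then $|Z_s\cap Z_t|\le r$.*
- **(C3)** *Let $U,Y\subseteq N$ satisfy $|U|\le L$, $|Y|=r$ and $Y\cap(U\cup Z_t)=\emptyset$. If $B_t(y)\subseteq U\cup Y$ for all $y\in Y$, then $U=Z_t$.*
- **(C4)** *If $s\ne t$, $L<p_t(z)\le n-L$ and $p_s(v)\ge p_t(z)$, then $B_s(v)$ contains a child of $z$ in $G_t$.*
- **(C5)** *If $v\in Z_t$ and $p_t(w)>2L$, then $G_t$ contains a path $v\to y\to w$ with $L<p_t(y)\le2L$.*

**Proof.** We bound each failure probability by $O(n^2k^2e^{-r/10})$, which is $O((nk)^{-3})$. The failures of (C2)–(C5) are unions of decreasing events involving at most two graphs. By Lemma 5(b), we may estimate these events in the coin model.

*Condition (C2).* The first two cardinalities are binomial, with $20r$ trials and means $10r$ and $15r$. By Hoeffding's inequality [6], each falls more than $r$ below its mean with probability at most $e^{-r/10}$. Moreover,

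$$\Pr(|Z_s\cap Z_t|\ge r)\le\binom Lr\Big(\frac Ln\Big)^r\le\Big(\frac{20e}{150}\Big)^r\le e^{-r}.$$

*Condition (C3).* If $U\ne Z_t$, then $j=|Z_t\setminus U|\ge1$ and $|U\setminus Z_t|\le j$. For each $j$ there are at most $n^{2j}$ such sets $U$.

Fix $U$ and list $Y$ as $y_1,\dots,y_r$ in the $t$-th order. Let $d_i$ count the nodes outside $U\cup Z_t\cup Y$ that precede $y_i$. The sequence $0\le d_1\le\dots\le d_r$ determines $Y$. Exactly $j+d_i$ predecessors of $y_i$ lie outside $U\cup Y$, so the inclusions in (C3) hold with probability $2^{-jr-\sum_i d_i}$. The sum of $2^{-\sum_i d_i}$ over all non-decreasing sequences is $\prod_{i=1}^r(1-2^{-i})^{-1}<4$. For fixed $t$, the failure probability is thus at most

$$4\sum_{j\ge1}(n^22^{-r})^j\le8n^22^{-r}.$$

*Condition (C4).* Fix the positions $m=p_t(z)$ and $p_s(v)\ge m$. Let $I$ count the nodes $y$ with $p_s(y)<m<p_t(y)$. Given the orders, each of them is a parent of $v$ in $G_s$ and a child of $z$ in $G_t$ with probability $1/4$, independently. The failure probability is therefore at most $\mathbb E(3/4)^I$.

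This expectation is the average product of $m-1$ distinct entries of a list with $n-m$ entries $3/4$ and $m$ entries $1$. By Maclaurin's inequality it is at most

$$\Big(1-\frac{n-m}{4n}\Big)^{m-1}\le\exp\Big(-\frac{(m-1)(n-m)}{4n}\Big)\le e^{-L/12}.$$

The last step holds because both $m-1$ and $n-m$ are at least $L$, and one of them is at least $n/3$.

*Condition (C5).* For fixed positions of $v$ and $w$, the failure probability is $(3/4)^L$.

*Condition (C1).* In view of (C2), it suffices to consider the event that $|B_t(v)|\ge9r$ and $B_t(v)\setminus\{w\}\subseteq B_s(w)$. This event does not involve the orders. In the uniform model, condition on all parent sets except $B_s(w)$. This fixes $B_t(v)$, and Lemma 5(c) bounds the probability by $2^{1-9r}$. Now apply Lemma 5(a).

In each case, summing over the indices and the nodes or positions gives the claimed bound. □

## Appendix B. The vertices of the generated face

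This appendix is deterministic: we fix ordered graphs $G_1,\dots,G_k$ satisfying (C1)–(C5). Let $\mathcal H$ be the set of graphs $H$ with $c_H\in\mathsf F$. Averaging the convex combinations given by Lemma 1, we obtain a probability distribution $\mu$ with support exactly $\mathcal H$ such that

$$\sum_{H\in\mathcal H}\mu(H)\,c_H=\frac1k\sum_{t=1}^kc_{G_t}.\tag{B.1}$$

We say that $H$ *uses* a marked pair $(t,v)$ if $pa_H(v)=B_t(v)$. By (C1) with $w=v$, a graph uses at most one marked pair at each node. Put $A_{t,v}=B_t(v)\cup\{v\}$.

**Lemma 7.** *Let $(t,v)$ be marked.*

(a) *One has $c_{w|B_s(w)}(A_{t,v})=1$ if and only if $(s,w)=(t,v)$.*

(b) *A graph $H\in\mathcal H$ uses $(t,v)$ if and only if $c_H(A_{t,v})=1$.*

(c) *The graphs that use $(t,v)$ have total weight $1/k$.*

**Proof.** Suppose that $A\supseteq B_t(v)$ and $c_{w|B_s(w)}(A)=1$. Then $B_t(v)\setminus\{w\}\subseteq B_s(w)$. By (C1), $(s,w)=(t,v)$, and hence $A=A_{t,v}$. This proves (a). Together with (B.1) and non-negativity, it also shows that, for $H\in\mathcal H$,

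$$A\supseteq B_t(v)\ \text{ and }\ c_H(A)=1\quad\Longrightarrow\quad A=A_{t,v}.\tag{B.2}$$

Now let $c_H(A_{t,v})=1$. Some $w\in A_{t,v}$ has all other elements of this set as parents in $H$. If $w\ne v$, then $c_H(B_t(v))=1$, contrary to (B.2); here $|B_t(v)|\ge2$ by (C2). Thus $pa_H(v)\supseteq B_t(v)$, and (B.2) applied to $pa_H(v)\cup\{v\}$ gives equality. The converse implication in (b) is immediate.

Part (c) is the $A_{t,v}$-component of (B.1). □

Let $U(H)$ be the set of nodes at which $H$ uses no marked pair.

**Lemma 8.** *For every $H\in\mathcal H$ there is a unique $t$ with $U(H)=Z_t$.*

**Proof.** Suppose first that $U=U(H)$ has at most $L$ elements. Let $Y$ consist of the first $r$ nodes outside $U$ in a topological order of $H$. All their parents in $H$ lie in $U\cup Y$, a set of at most $21r$ nodes.

We claim that the marked pairs used at the nodes of $Y$ all have the same index. Otherwise choose three of them whose indices are not all equal, and apply (C2) to the union of their parent sets. If two indices occur, the union has at least $14r+9r-r=22r$ elements. If three occur, it has at least $27r-3r=24r$ elements. Both are impossible.

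Let $t$ be the common index. Then $Y\cap Z_t=\emptyset$, and (C3) gives $U=Z_t$.

It follows that $|U(H)|\ge L$ for every $H\in\mathcal H$. There are $k(n-L)$ marked pairs, so Lemma 7(c) shows that the $\mu$-mean of $|U(H)|$ is exactly $L$. Hence $|U(H)|=L$ throughout $\mathcal H$, and the argument above applies to every $H\in\mathcal H$. The index is unique because the sets $Z_t$ are distinct by (C2). □

We call this index the *type* of $H$. Clearly $G_t$ has type $t$. For $H$ of type $t$, put $b_H=\sum_{v\in Z_t}c_{v|pa_H(v)}$. This is a zero-one vector, and

$$c_H=b_H+\sum_{(s,v)\text{ used by }H}c_{v|B_s(v)}.\tag{B.3}$$

A set $A$ with $|A|\ge2$ is *shared* if $A\subseteq W_s\cap W_t$ for some $s\ne t$.

The next proof uses the fact that, in an acyclic directed graph, every non-empty set of nodes has an element with no parent in that set. The same fact underlies the cluster inequalities of Jaakkola et al. [7].

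**Lemma 9.** *Each type has total weight $1/k$. If $H\in\mathcal H$ has type $t$, then:*

(a) *$H$ uses $(t,v)$ whenever $L<p_t(v)\le n-L$;*

(b) *if $H$ uses $(s,v)$ with $s\ne t$, then $v\in T_s\cap T_t$;*

(c) *$b_H(A)=b_{G_t}(A)$ whenever $A$ is not shared.*

**Proof.** We prove the following by induction on $m=L+1,\dots,n-L$: for every $t$, the pair $(t,z)$ with $p_t(z)=m$ is used by exactly those graphs in $\mathcal H$ that have type $t$.

Let $H$ have type $t$, and let $C$ consist of $z$ and its children in $G_t$. Choose $v\in C$ with $pa_H(v)\cap C=\emptyset$. Since $C$ is disjoint from $Z_t=U(H)$, the graph $H$ uses some marked pair $(s,v)$.

Suppose that $s\ne t$. By the induction hypothesis, marked pairs of index $s$ in positions below $m$ are used only by graphs of type $s$. Therefore $p_s(v)\ge m$. Then (C4) gives a parent of $v$ in $C$, a contradiction. So $s=t$. Every element of $C\setminus\{z\}$ has the parent $z$ in $G_t$, and hence $v=z$.

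Thus all graphs of type $t$ use $(t,z)$. By Lemma 7(c), every type has weight at most $1/k$. The $k$ weights sum to one, so each equals $1/k$. Consequently no graph of another type uses $(t,z)$. This completes the induction and proves (a).

In the situation of (b), the statement just proved forces $v\in T_s$. Moreover, $v\notin U(H)=Z_t$, and (a) excludes $L<p_t(v)\le n-L$. Hence $v\in T_t$.

For (c), let $v\in Z_t$ and $w\notin W_t$. By (a), the path $v\to y\to w$ given by (C5) is present in $H$, so $w\notin pa_H(v)$. Therefore $b_H(A)=0$ unless $A\subseteq W_t$. Next, (B.1), (B.3) and Lemma 7(c) give

$$\sum_{H\in\mathcal H}\mu(H)\,b_H=\frac1k\sum_{s=1}^kb_{G_s}.$$

If $A\not\subseteq W_t$, both sides in (c) vanish. If $A\subseteq W_t$ is not shared, only type $t$ contributes to the $A$-component of this identity. The conditional mean of $b_H(A)$ given type $t$ is then $b_{G_t}(A)$. All these numbers are zero or one, so (c) follows. □

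## Appendix C. The proof of Theorem 2

Until the last paragraph of this appendix, assume that $2\le k\le n^{3/5}$. Then $L=\Theta(\ln n)$ and $\eta=o(1)$. Call $(\{s,t\},v)$, with $s\ne t$, a *swap* if

$$v\in T_s\cap T_t,\qquad D_s(v)\cap D_t(v)=\{v\},\qquad B_s(v)\cap D_t(v)=B_t(v)\cap D_s(v)=\emptyset.$$

Let $X$ be the number of swaps.

**Lemma 10.** *With probability $1-O(\eta)$, the face $\mathsf F$ is the join of $X$ parallelograms and $k-2X$ points.*

**Proof.** Consider the additional condition

- **(C6)** $\sum_{s\ne t}|W_s\cap W_t|\le1$ for every $t$.

If it fails for $t$, there are distinct pairs $(s,v)$ and $(s',v')$ with $s,s'\ne t$ and $v,v'\in W_t$, such that $v\in W_s$ and $v'\in W_{s'}$. The orders are independent and uniform, so the failure probability is at most

$$k\,(3kL)^2(3L/n)^2=O(\eta).\tag{C.1}$$

By Lemma 6 we may now assume (C1)–(C6). Then no set is shared, and different swaps have disjoint index pairs.

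Given a swap, exchange the parent sets of $v$ in $G_s$ and $G_t$. Both new graphs are acyclic. Their characteristic imsets are $c_{G_t}+\Delta$ and $c_{G_s}-\Delta$, where $\Delta=c_{v|B_s(v)}-c_{v|B_t(v)}$. Both lie in $\mathsf F$ by Lemma 1.

Conversely, let $H\in\mathcal H$ have type $t$, with $c_H\ne c_{G_t}$. Lemma 9(c) gives $b_H=b_{G_t}$, so $H$ uses some $(s,v)$ with $s\ne t$. By Lemma 9(b) and (C6), this pair is unique and $T_s\cap T_t=\{v\}$. Thus $c_H=c_{G_t}+\Delta$, with $\Delta$ as above.

We check that $(\{s,t\},v)$ is a swap. The set $D_t(v)$ lies in $T_t$, and its nodes other than $v$ have the same parents in $H$ as in $G_t$. They are therefore descendants of $v$ in $H$, which gives $B_s(v)\cap D_t(v)=\emptyset$.

The graphs of type $t$ and the graphs using $(t,v)$ both have weight $1/k$, and $H$ belongs only to the first group. Hence some $H'\in\mathcal H$ of another type uses $(t,v)$. Its type is $s$, by Lemma 9(b) and (C6). The preceding argument applied to $H'$ gives $B_t(v)\cap D_s(v)=\emptyset$. Finally, $D_s(v)\cap D_t(v)\subseteq T_s\cap T_t=\{v\}$. So we have a swap, and all vertices of $\mathsf F$ have been found.

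The $k$ vectors $c_{G_t}$ and the $X$ vectors $\Delta$ are linearly independent, by Lemma 7(a). Indeed, in a vanishing linear combination, the component $A_{t,z}$ with $p_t(z)=L+1$ shows that the coefficient of $c_{G_t}$ is zero. The component $A_{t,v}$ of each swap then shows that the coefficient of its $\Delta$ is zero.

Hence $\dim\mathsf F=k-1+X$, and each swap gives a parallelogram with vertices $c_{G_t}$, $c_{G_t}+\Delta$, $c_{G_s}$, $c_{G_s}-\Delta$. Since $3X+(k-2X)-1=\dim\mathsf F$, the face is the asserted join. □

**Lemma 11.** *Uniformly for $2\le k\le n^{3/5}$, one has $\mathbb EX=(1+o(1))\lambda$.*

**Proof.** Write $(n)_i=n(n-1)\cdots(n-i+1)$. For sets $D,D'$ with $D\cap D'=\{v\}$, $|D|=i$ and $|D'|=j$, put

$$f_{ij}=\Pr\big(v\in T_1,\ D_1(v)=D,\ B_1(v)\cap D'=\emptyset\big).$$

By symmetry, this does not depend on the choice of $v,D,D'$. By independence,

$$\mathbb EX=\binom k2\sum_{\substack{i,j\ge1\\ i+j\le n+1}}\frac{(n)_{i+j-1}}{(i-1)!\,(j-1)!}\,f_{ij}f_{ji}.\tag{C.2}$$

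Let $\mathcal G$ be the set of graphs $G$ with $D_G(v)=D$ and $pa_G(v)\cap D'=\emptyset$. Such a graph is specified by three independent choices:

- an acyclic directed graph $G^\circ$ on $N\setminus D$;
- an acyclic directed graph on $D$ whose only source is $v$;
- any set of arrows from $N\setminus D$ to $D$ with no arrow from $D'\setminus\{v\}$ to $v$.

Therefore $M_{ij}=|\mathcal G|=a_{n-i}\,(g_i/i)\,2^{i(n-i)-j+1}$, and (2) gives

$$\frac{M_{ij}}{a_n}=\frac{\theta_{n-i}}{\theta_n}\cdot\frac{g_i\,\rho^i\,2^{1-j}}{i\,2^{\binom i2}\,(n)_i}.\tag{C.3}$$

Always $f_{ij}\le\kappa M_{ij}/a_n$. We claim that, for fixed $i$ and $j$,

$$f_{ij}=(1+o(1))\,M_{ij}/a_n.\tag{C.4}$$

Take $G$ uniformly from $\mathcal G$, so that $G^\circ$ is uniform. For a node $w$ of $G^\circ$, either its non-descendants or its non-ancestors number at least $(n-i-1)/2$. A non-descendant that is not a parent is non-adjacent to $w$, and so is a non-ancestor that is not a child. Apply Lemma 5(c) and Hoeffding's inequality to $G^\circ$ and to its reversal. They show that, with probability $1-o(1)$, every node of $G^\circ$ has at least $n/5$ non-neighbors in $G^\circ$.

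Fix such a $G^\circ$, a node $x\in D$ and a node $w\ne x$. Consider the probability that $x$ has no parent distinct from and non-adjacent to $w$. It is at most $2^{j-n/5}$ if $w\notin D$, and at most $(3/4)^{n-i-j}$ if $w\in D$. Hence, with probability $1-o(1)$, every arrow of $G$ with head in $D$ belongs to an immorality.

When this happens, every graph equivalent to $G$ contains all those arrows and restricts on $N\setminus D$ to a member of $[G^\circ]$. Conversely, replacing $G^\circ$ by an equivalent graph preserves acyclicity, adjacencies and immoralities, because no arrow leaves $D$. Thus $|[G]|=|[G^\circ]|$ for all but $o(M_{ij})$ members of $\mathcal G$. By (3),

$$\Pr(G_1\in\mathcal G)=\frac1{s_n}\sum_{G\in\mathcal G}\frac1{|[G]|}=\frac{M_{ij}}{s_n}\Big(\frac{s_{n-i}}{a_{n-i}}+o(1)\Big)=(1+o(1))\frac{M_{ij}}{a_n}.$$

It remains to impose $v\in T_1$. By Lemma 5(b), the event that $v\notin T_1$ and $v$ has fewer than $i$ children has probability $O(L^i2^{-L})=o(1/n)$. The $\binom{n-1}{i-1}$ choices of $D$ are symmetric, so

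$$\Pr(v\notin T_1,\ D_1(v)=D)=o(n^{-i}).$$

This is negligible compared with (C.3), which proves (C.4), uniformly in $k$.

Finally, (C.3) and (4) give

$$n\cdot\frac{(n)_{i+j-1}}{(i-1)!\,(j-1)!}\cdot\frac{M_{ij}M_{ji}}{a_n^2}=\frac{\theta_{n-i}\theta_{n-j}}{\theta_n^2}\cdot\frac{(n-i)_{j-1}}{(n-1)_{j-1}}\cdot\beta_i\beta_j.$$

The right side is bounded by an absolute constant times $\beta_i\beta_j$, and it tends to $\beta_i\beta_j$ for fixed $i,j$. Dominated convergence in (C.2) yields $\mathbb EX=(1+o(1))\binom k2\beta^2/n$. □

To finish, we use the Poisson approximation theorem of Arratia, Goldstein and Gordon [1, Theorem 1]. Let $X=\sum_\alpha I_\alpha$ be a finite sum of indicators, where each $I_\alpha$ is independent of the family of indicators indexed outside a set $\mathcal N_\alpha\ni\alpha$. Then the total variation distance between the law of $X$ and the Poisson law with mean $\mathbb EX$ is at most $2(\Sigma_1+\Sigma_2)$, where

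$$\Sigma_1=\sum_\alpha\sum_{\alpha'\in\mathcal N_\alpha}\mathbb EI_\alpha\,\mathbb EI_{\alpha'},\qquad \Sigma_2=\sum_\alpha\sum_{\alpha'\in\mathcal N_\alpha\setminus\{\alpha\}}\mathbb E(I_\alpha I_{\alpha'}).$$

Let $I_\alpha$ indicate that $\alpha=(\{s,t\},v)$ is a swap, and let $\mathcal N_\alpha$ consist of all $\alpha'$ whose index pair meets $\{s,t\}$. There are at most $k^2n$ choices of $\alpha$, with $|\mathcal N_\alpha|\le2kn$ and $\mathbb EI_\alpha\le(L/n)^2$. Thus $\Sigma_1=O(\eta)$. Two distinct swaps with a common index give a configuration counted in (C.1), so $\Sigma_2=O(\eta)$ too. Together with Lemmas 10 and 11, this proves (c).

The sample has a repetition with probability at most $k^2/s_n=O(\eta)$. Conditional on no repetition, it is a uniform $k$-element subset of $\mathsf S$. Part (c) therefore gives

$$\varphi(n,k)=\exp\big(-(1+o(1))\lambda\big)+O(\eta)$$

uniformly for $2\le k\le n^{3/5}$. This proves (a) in that range. It also proves (b), since then $\lambda\to0$ and $\eta/\lambda=O(k\ln^4n/n)\to0$.

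For $k=1$, part (a) is [17, Theorem 4]. Every non-empty subset of the vertex set of a simplex face is again such a vertex set, so $\varphi(n,k)$ is non-increasing in $k$. At $k=\lfloor n^{3/5}\rfloor$, both $\varphi(n,k)$ and $e^{-\lambda}$ tend to zero. Hence (a) holds for all larger $k$ as well. □

## Appendix D. The proof of Theorem 4

By Lemma 6, conditions (C1)–(C5) hold with probability $1-O((nk)^{-3})$. We use Appendix B on this event.

(a) Let $p_t(z)=L+1$. By Lemma 7(a), $c_{G_s}(A_{t,z})$ is one for $s=t$ and zero otherwise. This proves affine independence. By Lemma 9(a), a graph of type $t$ has the same parent sets as $G_t$ outside $Z_t\cup T_t$. Hence $R\le2L=40r$.

(b) Put $j=\lfloor\frac18\log_2k\rfloor\le L$. Condition on the first ordered graph, and let $J$ consist of its last $j$ nodes.

By Lemma 5(a),(c), the last node of $G_s$ has at most $0.6n$ parents with probability at least $1/2$. Given the number of its parents, the last node is uniform, and its parent set is uniform among the sets of that size not containing it. So, for $v\in J$ and $s\ne1$,

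$$\Pr\big(p_s(v)=n,\ B_s(v)\cap J=\emptyset\big)\ge\frac1{2n}\Big(\frac{0.4n-j}{n}\Big)^{j-1}\ge\frac{4^{-j}}{2n}\ge\frac{k^{-3/4}}2.$$

Thus, except with probability at most $j(1-k^{-3/4}/2)^{k-1}=o(1)$, every $v\in J$ has such an index $s(v)\ne1$. These indices are distinct, because an order has only one last node.

For all $v\in J$, exchange the parent sets of $v$ in $G_1$ and $G_{s(v)}$. Each modified $G_{s(v)}$ is acyclic, since $v$ has no children there. The graph $H$ obtained from $G_1$ is acyclic, since no node of $J$ has children in $H$. By (1), the sum of the characteristic imsets is unchanged. Lemma 1 gives $H\in\mathcal H$.

By (C1), $H$ uses none of the $j$ pairs $(1,v)$ with $v\in J$, and it uses at most one marked pair of any given index $t\ne1$. By Lemma 7(b), equivalent graphs in $\mathcal H$ use the same marked pairs. Hence $d(u_H,u_1)\ge j$, and $d(u_H,u_t)\ge n-L-1\ge j$ for $t\ne1$. So $R\ge j$.

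(c) The lower bound follows from (a). For $k\le n^{3/5}$, Theorem 2(c) gives $\dim\mathsf F\le3k/2$ with probability $1-o(1)$. So assume $k>n^{3/5}$. Then $L=O(\ln k)$ and $L=o(n)$.

Let $H\in\mathcal H$ have type $t$. By Lemma 9 and (B.3), $c_H-c_{G_t}$ is a linear combination of the $kL$ vectors $c_{v|B_s(v)}$ with $v\in T_s$ and the unit vectors of shared sets. If there are $q$ shared sets, it follows that

$$\dim\mathsf F\le k-1+kL+q.$$

Put $h=\lceil4L/\log_2(n/(3L))\rceil$, so that $h=o(L)$. The probability that $|W_s\cap W_t|\ge h$ for some $s\ne t$ is at most

$$k^2\binom{3L}h\Big(\frac{3L}n\Big)^h\le k^2\,2^{3L}\,2^{-4L}=o(1).$$

Otherwise every shared set has fewer than $h$ elements, and

$$q\le k\sum_{i<h}\binom{3L}i=k\,2^{o(L)}=k^{1+o(1)}.$$

Therefore $\dim\mathsf F\le k^{1+o(1)}$. □
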